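\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Sharp Speed Limit for Unbiased Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
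\maketitle

\begin{abstract}
We consider Markov chain Monte Carlo (MCMC) methods that leave their target exactly invariant, such as Metropolis-adjusted algorithms and the proximal sampler with an exact restricted Gaussian oracle (RGO). We determine their optimal dependence on the dimension $d$. For strongly log-concave targets with condition number two, the number of first-order queries needed to mix from a warm start is $d^{1/4}$, up to logarithmic factors.

The lower bound follows from a speed limit: for every exactly invariant method there is a target on which, even in stationarity, it travels a distance of only $\tilde{\cal O}(d^{1/4})$ per query. The limit covers nonreversible and lifted chains, and it persists when any fixed number of derivatives of the potential are bounded. Hence the recent samplers that use $d^{o(1)}$ queries cannot be made exactly invariant without a polynomial loss. The limit also bounds the stepsize of any cheap exact RGO for H\"older smooth and hybrid potentials.

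For the upper bound, we propose a Hamiltonian Monte Carlo method whose random stepsizes are found by a line search on function values. The line search cancels the leading energy error of the leapfrog step. The method is exactly invariant for every continuously differentiable potential, and it attains the rate $d^{1/4}$ with no bound on third derivatives.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the sampling problem
\begin{equation}\label{eq:target}
{\rm sample}\quad \nu(x)\propto\exp(-V(x)),
\end{equation}
where $V:\R^d\to\R$ is convex and is accessed through queries that return its value and gradient at a point.

Much of MCMC is built on one principle: each transition preserves $\nu$ exactly. Long-run averages then have no bias, and poor tuning costs time but not correctness. How the cost of such methods grows with $d$ is the subject of optimal scaling theory. For smooth product targets, it grows like $d$ for random walk Metropolis \cite{RGG}, like $d^{1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA) \cite{RR}, and like $d^{1/4}$ for Hamiltonian Monte Carlo (HMC) \cite{Beskos}. Higher-order integrators suggest still smaller exponents \cite{CG89}. For general well-conditioned potentials, the rate of MALA is $d^{1/2}$ \cite{ChewiMALA,Wu}, and the $d^{1/4}$ bounds for Metropolized HMC assume a Hessian that is Lipschitz in Frobenius norm \cite{ChenGatmiry,ZAC}.

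If a small bias is allowed, much more is possible. The query complexity has recently dropped to $d^{1/5}$ \cite{Cloud} and to $d^{o(1)}$ \cite{OpenAI,Guo}. The same choice between exactness and speed appears in proximal sampling, where Liang and Chen \cite{LC} contrast exact oracles, which use small stepsizes, with approximate oracles, which use large ones. The lower bounds in the literature do not say whether this gap is necessary. They either concern particular chains \cite{ChewiMALA,LSTlower,Wu}, or apply to all approximate samplers and are subpolynomial in $d$ at constant condition number \cite{ChewiLB,ZS,Serial}.

Our aim is to find the price of exact invariance. The contributions are the following.
\begin{itemize}
\item[i)] We prove a speed limit for all exactly invariant methods (Section~\ref{sec:lower}). It implies that mixing from a warm start takes $\tilde\Omega(d^{1/4})$ queries, and that a reversible chain with $Q$ queries per step has spectral gap $\tilde{\cal O}(Q^2/\sqrt d)$ in the worst case. In particular, the rate $d^{1/2}$ of MALA is optimal among reversible chains with bounded cost per step.
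\item[ii)] We deduce that an exact RGO with polylogarithmic cost for $L_\alpha$-H\"older smooth potentials must have stepsize $\tilde{\cal O}(L_\alpha^{-2/(\alpha+1)}d^{-\alpha/(\alpha+1)})$, with a corresponding bound for hybrid potentials (Subsection~\ref{subsec:conseq}).
\item[iii)] We develop a line-search HMC method that is exactly invariant and mixes from a warm start in $\tilde{\cal O}(\kappa^{3/4}d^{1/4})$ queries (Section~\ref{sec:upper}). Here $\kappa$ is the product of the smoothness and Poincar\'e constants. For constant $\kappa$, this matches i).
\end{itemize}

Our bounds are sharp in the dimension for smooth potentials. We do not determine the optimal dependence on $\kappa$. The upper bound is for a Markov chain and does not produce independent exact samples.

\section{Exact Moves and Proximal Sampling}\label{sec:model}

The alternating sampling framework (ASF) of \cite{LST} adds Gaussian noise of variance $\eta$ to the current point to obtain $y$, and then calls the RGO. For a potential $f$, this oracle returns a sample from the density proportional to
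\begin{equation}\label{eq:rgo}
\exp\left(-f(x)-\frac1{2\eta}\|x-y\|^2\right).
\end{equation}
Paper \cite{LC} implements the RGO exactly, by a cutting-plane method followed by rejection sampling. It treats convex $f$ whose subgradients satisfy
\begin{equation}\label{ineq:hybrid}
\|f'(u)-f'(v)\|\le\sum_{i=1}^n L_{\alpha_i}\|u-v\|^{\alpha_i},\quad\forall u,v\in\R^d,
\end{equation}
where $\alpha_i\in[0,1]$. Such an $f$ is called H\"older smooth if $n=1$ and hybrid otherwise. In the H\"older smooth case, the stepsize in \cite{LC} is of order $L_\alpha^{-2/(\alpha+1)}d^{-1}$. The approximate oracle of \cite{FYC} works, up to logarithmic factors, at the larger stepsize
\begin{equation}\label{def:etastar}
\eta_\alpha:=L_\alpha^{-\frac2{\alpha+1}}d^{-\frac\alpha{\alpha+1}}.
\end{equation}
For Lipschitz potentials, an exact oracle with a dimension-free stepsize is given in \cite{Vence}.

The following notion includes exact oracles and exactly invariant Markov chains.

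\begin{definition}\label{def:move}
A move is a measurable randomized algorithm that receives a point $X\in\R^d$, makes a finite and possibly random number $N$ of adaptive first-order queries, and returns a point $X'\in\R^d$. It is exact on a class of targets if $X\sim\nu$ implies $X'\sim\nu$ for every $\nu$ in the class.
\end{definition}

A move may depend on the parameters of the class, and computation between queries is free. Expected costs are always taken with $X\sim\nu$.

\paragraph{Example.}
An exact RGO is an exact move for \eqref{eq:rgo} that ignores its input. Any fixed number of steps of a chain with invariant law $\nu$ is an exact move. This covers Metropolis--Hastings with any proposal, multiple-try and delayed-rejection schemes, slice sampling, and ASF with an exact RGO. It also covers lifted chains with persistent momenta: draw the auxiliary variables from their stationary law, run the chain, and return the position. Table~\ref{tab:compare} lists some known complexities.

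\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Exact} & \textbf{Queries}\\
\midrule
ASF with rejection sampling \cite{LC} & Yes & $\tilde{\cal O}(d)$\\
MALA \cite{ChewiMALA,Wu} & Yes & $\tilde{\cal O}(d^{1/2})$\\
Proximal bouncy particle sampler with capped rates \cite{BPS} & No & $\tilde{\cal O}(d^{1/4})$\\
Gaussian cloud sampler \cite{Cloud} & No & $\tilde{\cal O}(d^{1/5})$\\
Subpolynomial samplers \cite{OpenAI,Guo} & No & $d^{o(1)}$\\
\midrule
Every exact move (Corollary~\ref{cor:mix}) & Yes & $\tilde\Omega(d^{1/4})$\\
Line-search HMC (Theorem~\ref{thm:upper}) & Yes & $\tilde{\cal O}(d^{1/4})$\\
\bottomrule
\end{tabular}
\caption{Query complexity from a warm start, at constant condition number and accuracy.}
\label{tab:compare}
\end{table}

A distribution is $M$-warm if its density with respect to $\nu$ is at most $M$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The symbols $\tilde{\cal O}$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. The positive constants $c$ and $C$ may change from line to line. They depend only on the integer $m$ in Section~\ref{sec:lower} and are absolute in Section~\ref{sec:upper}.

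\section{Speed Limit for Exact Moves}\label{sec:lower}

Fix an integer $m\ge2$ and $\lam\in(0,1]$. Let $\cF_m(\lam)$ be the class of convex $f\in C^m(\R^d)$ such that
\[
\|\nabla f(x)\|\le\lam\sqrt d,\qquad \|\nabla^jf(x)\|\le\lam\quad(2\le j\le m),\qquad\forall x\in\R^d.
\]
The targets in this section are $\nu_f\propto\exp(-f(x)-\|x\|^2/2)$, and their condition numbers are at most $2$. Throughout the section, $d$ exceeds a constant that depends only on $m$.

\begin{theorem}\label{thm:speed}
There is a constant $C$ such that, with
\begin{equation}\label{def:rho}
\rho:=C\lam^{-1/2}d^{1/4}\log^{3/2}d,
\end{equation}
the following holds. For every move that is exact on $\{\nu_f:f\in\cF_m(\lam)\}$, there is an $f\in\cF_m(\lam)$ such that, for $X\sim\nu_f$,
\[
\mP\big(\|X'-X\|>(N+1)\rho\big)\le d^{-2}.
\]
\end{theorem}

The idea of the proof is as follows. If a move travels far with few queries, then many spherical shells around its output contain no query. We raise the potential by one step across each empty shell. This makes the output very unlikely under the new target, so an exact move has to react. But the gradients at the queries are unchanged, and a random field in the potential hides the change in the values. Gaussian fields and adaptive Gaussian conditioning were used in \cite{ZS} for lower bounds on approximate sampling. The staircase and the use of invariance are what yield a polynomial bound here.

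\subsection{A Random Family of Potentials}

Let $\psi(x)=\sqrt{1+\|x\|^2}$ and $T(x)=\nabla\psi(x/\sqrt d)$, so that $T$ maps $\R^d$ into the unit ball. Set $\theta=\lam d/2$. For a $C^m$ function $F$ on the closed unit ball, define
\begin{gather*}
f_F(x):=\theta\left[\psi(x/\sqrt d)+F(T(x))\right],\qquad V_F(x):=f_F(x)+\frac12\|x\|^2,\\
|F|_*:=\sup_{\|u\|\le1}\Big(\|\nabla F(u)\|+\sum_{j=2}^md^{1-j/2}\|\nabla^jF(u)\|\Big).
\end{gather*}

We take $F$ to be a Gaussian field with all length scales present. For $k\ge0$ and a constant $c_0\in(0,1]$, let
\[
t_k=2^{-k},\qquad\sigma_k=\frac{c_0t_k}{(k+1)^2\sqrt d}\min\{1,dt_k\}^{m/2}.
\]
Let $\phi_k(u)\in L^2(\R^d)$ be the square root of the density of ${\cal N}(u,t_kI)$. Let $\cH$ be the direct sum, over $k\ge0$, of copies of the space of Hilbert--Schmidt operators on $L^2(\R^d)$. With $\xi$ an isonormal Gaussian process on $\cH$, define
\begin{equation}\label{def:field}
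\Phi(u):=\big(\sigma_k\,\phi_k(u)\otimes\phi_k(u)\big)_{k\ge0}\in\cH,\qquad F(u):=\xi(\Phi(u)).
\end{equation}
Equivalently, $F=\sum_k\sigma_kF_k$, where the $F_k$ are independent centered Gaussian fields with covariances $\exp(-\|u-u'\|^2/(4t_k))$. Note that $\partial_lF(u)=\xi(\partial_l\Phi(u))$. The next lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:class}
There are constants $\epsilon_0,c_0>0$ for which the following statements hold:
\begin{itemize}
\item[a)] if $|F|_*\le2\epsilon_0$, then $f_F\in\cF_m(\lam)$;
\item[b)] the field \eqref{def:field} is almost surely $C^m$, and $|F|_*\le\epsilon_0$ with probability at least $1-e^{-3d}$.
\end{itemize}
\end{lemma}

\subsection{Hidden Staircases}

Fix a smooth function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $Q\ge1$ be an integer, and let $w$ satisfy $d^{-1/2}\le w\le1/Q$. Around a center $a\in\R^d$, consider the $2Q$ disjoint shells
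\begin{equation}\label{def:shell}
\{u:\ jw<\|u-a\|<(j+1)w\},\qquad 2Q\le j<4Q.
\end{equation}
For a set $J$ of $Q$ of these indices, define the staircase
\[
S_{a,J}(u):=\sum_{j\in J}\omega\big(\|u-a\|/w-j\big).
\]
It equals $Q$ when $\|u-a\|\le2Qw$ and $0$ when $\|u-a\|\ge4Qw$. Outside the shells indexed by $J$, its value lies in $\{0,\ldots,Q\}$ and its gradient vanishes.

The next proposition is the main estimate. It says that, on any $Q$ points that miss the steps, the field can imitate the staircase at small cost. The points may be arbitrarily close to one another. The finite-rank truncation in the proof is in the spirit of the Schur product inequality of \cite{Vybiral}.

\begin{proposition}\label{prop:interp}
The following statements hold for $S=S_{a,J}$:
\begin{itemize}
\item[a)] $|S|_*\le Cw^{-2}$;
\item[b)] if $u_1,\ldots,u_Q$ lie outside the shells indexed by $J$, then there is an $\mathsf h\in\cH$ such that
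\[
\inner{\mathsf h}{\Phi(u_i)}=S(u_i),\quad\inner{\mathsf h}{\partial_l\Phi(u_i)}=0\quad\text{for all $i,l$},\qquad\|\mathsf h\|^2\le CQ\,d\,w^{-4}\log^5d.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Write $S(u)=s(\|u-a\|)$. Then $s$ is constant on $[0,2Qw]$, and $|s^{(j)}|\le Cw^{-j}$ for $1\le j\le2m+2$.

a) These bounds give $\|\nabla^jS\|\le Cw^{-j}$ for $1\le j\le m$. The claim follows from $d^{-1/2}\le w\le1$.

b) Let $P$ be the orthogonal projection onto the span of the vectors $u_i-a$, which has dimension $n\le Q$. Set $\tilde S(u)=s(\|P(u-a)\|)$. Then $\tilde S(u_i)=S(u_i)$ and $\nabla\tilde S(u_i)=0$. On functions of $r=\|P(u-a)\|$, the Laplacian acts as $\partial_r^2+\frac{n-1}r\partial_r$. For $r\ge2Qw$, the $j$-th derivative of $(n-1)/r$ is at most $j!\,w^{-1-j}$ in absolute value. Hence
\begin{equation}\label{ineq:lap}
\|\Delta^j\tilde S\|_\infty\le Cw^{-2j},\qquad1\le j\le m+1.
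\end{equation}

Let $\sG_k$ denote convolution with ${\cal N}(0,t_kI)$, so that $\sG_{k-1}=\sG_k^2$. Define polynomials $q_0$ and $q_1$ by $zq_0(z)=1-(1-z)^{m+1}$ and $zq_1(z)=(1+z)^{m+1}-1$, and let
\[
B_0=q_0(\sG_0)\tilde S,\qquad B_k=q_1(\sG_k)(I-\sG_k)^{m+1}\tilde S\quad(k\ge1).
\]
For $k\ge1$, we have $\sG_kB_k=(I-\sG_{k-1})^{m+1}\tilde S-(I-\sG_k)^{m+1}\tilde S$. The sum therefore telescopes:
\begin{equation}\label{eq:LP}
\sum_{k\ge0}\sG_kB_k=\tilde S,
\end{equation}
with uniform convergence of the functions and their gradients. The operator $I-\sG_k$ commutes with $\Delta$, and $\|(I-\sG_k)g\|_\infty\le\min\{2\|g\|_\infty,t_k\|\Delta g\|_\infty/2\}$. Using \eqref{ineq:lap} for $k\ge1$ and $\|\tilde S\|_\infty\le Q\le w^{-2}$ for $k=0$, we get
\begin{equation}\label{ineq:Bk}
\|B_k\|_\infty\le C\,\frac{t_k}{w^2}\min\{1,t_k/w^2\}^m.
\end{equation}

Regard $B_k$ as a multiplication operator on $L^2(\R^d)$. Then $\inner{\phi_k(u)}{B_k\phi_k(u)}=(\sG_kB_k)(u)$. Let $P_k$ be the orthogonal projection onto the span of $\phi_k(u_1),\ldots,\phi_k(u_Q)$, and define
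\[
B_k':=B_k-(I-P_k)B_k(I-P_k)=P_kB_k+(I-P_k)B_kP_k.
\]
The two terms on the right are orthogonal and have rank at most $Q$, so $\|B_k'\|_{\rm HS}^2\le2Q\|B_k\|_\infty^2$. Since $(I-P_k)\phi_k(u_i)=0$, the functions $\inner{\phi_k(u)}{B_k'\phi_k(u)}$ and $(\sG_kB_k)(u)$ have the same value and gradient at each $u_i$. By \eqref{eq:LP}, the element $\mathsf h=(B_k'/\sigma_k)_{k\ge0}$ satisfies the required identities. Finally, \eqref{ineq:Bk} and $dt_k\ge t_k/w^2$ give
\[
\|\mathsf h\|^2\le CQ\,d\,w^{-4}\sum_{k\ge0}(k+1)^4\min\{1,t_k/w^2\}^m\le CQ\,d\,w^{-4}\log^5d.\qedhere
\]
\end{proof}

\subsection{Proof of the Speed Limit}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Let $b=10\log d$ and $w^2=C_1\log^3d/(\lam\sqrt d)$, where $C_1\ge1$ is a large constant. Write $\mathsf P$ for the law of the field \eqref{def:field}, and draw $(F,X)$ from
\begin{equation}\label{def:planted}
\bar Z^{-1}e^{-V_F(x)}\,\rd x\,\mathsf P(\rd F),\qquad\bar Z=\mE_{\mathsf P}\int e^{-V_F(x)}\rd x.
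\end{equation}
Given $F$, the point $X$ has law $\nu_{f_F}$. Given $X=x$, the law of $F$ is $\mathsf P$ tilted by $\exp(-\theta F(T(x)))$. This is the law of the field \eqref{def:field} plus a deterministic function that depends on $x$. The normalized tilt has second moment $\exp(\theta^2\sum_k\sigma_k^2)\le e^d$.

Call $F$ good if $|F|_*\le\epsilon_0$. By Lemma~\ref{lem:class}(b) and the Cauchy--Schwarz inequality, $F$ is good with probability at least $1-e^{-d}$ under \eqref{def:planted}.

Run the move from $X$ on $f_F$. Its rules are extended arbitrarily to answers that do not come from $\cF_m(\lam)$. For $Q\ge1$, let $E$ be the event that it halts within $Q$ queries and $\|T(X')-T(X)\|>6Qw$. We claim that
\begin{equation}\label{ineq:claim}
\mP(E)\le(3d^{-4})^Q.
\end{equation}
The event is empty unless $3Qw\le1$. We may thus assume $d^{-1/2}\le w\le1/Q$ and $Q\le d^{1/4}$.

Stop each run before its $(Q+1)$-th query, and pad shorter runs with dummy queries. Every run then has queries $x_1,\ldots,x_Q$. Put $u_i=T(x_i)$. Partition the unit ball into finitely many Borel cells $D_a$, each within distance $2Qw$ of its center $a$. To a run in $E$ we attach:
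\begin{itemize}
\item the center $a$ with $T(X')\in D_a$;
\item the set $J$ of the first $Q$ shells \eqref{def:shell} that contain no $u_i$;
\item the label $(S_{a,J}(u_1),\ldots,S_{a,J}(u_Q))\in\{0,\ldots,Q\}^Q$.
\end{itemize}
Then $S_{a,J}=Q$ on $D_a$, and $S_{a,J}(T(X))=0$ because $\|T(X)-a\|>4Qw$.

Fix a label $\ell$. Let $\mP_\ell$ describe the experiment in which the answer to the $i$-th query is computed from $F(u_i)+b\ell_i/\theta$ and $\nabla F(u_i)$. That is, $b\ell_i$ is added to the reported value of $f_F$. A transcript consists of $X$, the random seed of the move, and these data. Let $E_\ell$ be the set of transcripts in $E$ whose attached label is $\ell$.

\medskip\noindent\textbf{Step 1: invariance makes $E_\ell$ unlikely under $\mP_\ell$.}
Let $F_{a,J}=F+(b/\theta)S_{a,J}$. By Proposition~\ref{prop:interp}(a), $|F_{a,J}-F|_*\le Cb/(\theta w^2)\le\epsilon_0$. So $f_{F_{a,J}}\in\cF_m(\lam)$ whenever $F$ is good.

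Suppose the altered run lies in $E_\ell$ and has attached pair $(a,J)$. Its answers are then the true values and gradients of $f_{F_{a,J}}$ at its queries. Hence the true run on $f_{F_{a,J}}$, with the same input and seed, has the same output, which lies in $T^{-1}(D_a)$. Moreover, $V_{F_{a,J}}(X)=V_F(X)$. Let $K_{a,J}$ be the transition kernel of the move on $f_{F_{a,J}}$. Then
\[
\mP_\ell(E_\ell,\ F\text{ good})\le\bar Z^{-1}\,\mE_{\mathsf P}\Big[1_{\{F\text{ good}\}}\sum_{a,J}\int e^{-V_{F_{a,J}}(x)}K_{a,J}\big(x,T^{-1}(D_a)\big)\rd x\Big].
\]
Because the move is exact, the integral equals
\[
\int_{T^{-1}(D_a)}e^{-V_{F_{a,J}}(x)}\rd x=e^{-bQ}\int_{T^{-1}(D_a)}e^{-V_F(x)}\rd x.
\]
The sets $T^{-1}(D_a)$ partition $\R^d$, and there are at most $4^Q$ sets $J$. Therefore
\begin{equation}\label{ineq:step1}
\mP_\ell(E_\ell)\le4^Qd^{-10Q}+e^{-d}\le(9d^{-10})^Q.
\end{equation}

\noindent\textbf{Step 2: the field hides the alteration.}
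Condition on $X$ and the seed, and subtract the known conditional mean of $F$ from the data. The run then makes adaptive observations of an isonormal process along the vectors $\Phi(u_i)$ and $\partial_l\Phi(u_i)$. Under $\mP_\ell$, these observations are shifted by the constants $b\ell_i/\theta$ and $0$. For each transcript in $E_\ell$, Proposition~\ref{prop:interp}(b) gives an element of $\cH$ that reproduces these shifts. If $C_1$ is large enough, its squared norm is at most
\[
(b/\theta)^2\,CQ\,d\,w^{-4}\log^5d\le CC_1^{-2}Q\log d\le Q\log d.
\]
Lemma~\ref{lem:girsanov} and Jensen's inequality now give $\mP(E_\ell)^2\le d^Q\,\mP_\ell(E_\ell)$. Combining this with \eqref{ineq:step1} and summing over the $(Q+1)^Q\le d^{Q/2}$ labels proves \eqref{ineq:claim}.

\medskip
Summing \eqref{ineq:claim} over $Q$ shows that $\|T(X')-T(X)\|>6(N+1)w$ has probability at most $d^{-3}$. Hence there is a good $F$ for which the conditional probability of this event is at most $2d^{-3}$. Take $f=f_F$.

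The law $\nu_f$ is $1$-strongly log-concave, and its mode has norm at most $\sqrt d$. Thus $\mE\|X\|\le2\sqrt d$, and Gaussian concentration gives $\nu_f(\|x\|>3\sqrt d)\le e^{-d/2}$. Both $X$ and $X'$ have law $\nu_f$. Since $\nabla^2\psi\succeq I/32$ on the ball of radius $3$, we have $\|X'-X\|\le32\sqrt d\,\|T(X')-T(X)\|$ with probability at least $1-2e^{-d/2}$. The theorem follows with $\rho=192w\sqrt d$.
\end{proof}

\subsection{Consequences for Markov Chains and Proximal Oracles}\label{subsec:conseq}

We first turn the speed limit into bounds on mixing and on spectral gaps.

\begin{corollary}\label{cor:mix}
For a move that is exact on $\{\nu_f:f\in\cF_m(\lam)\}$ and a number $Q\ge1$, the following statements hold:
\begin{itemize}
\item[a)] if, for every $f$, the move has $\mE N\le Q$ and takes every $2$-warm distribution to within total variation distance $1/4$ of $\nu_f$, then $Q\ge c\sqrt\lam\,d^{1/4}/\log^{3/2}d$;
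\item[b)] if, for every $f$, the move is reversible and has $\mE N^2\le Q^2$, then for some $f$ its spectral gap is at most $CQ^2\log^3d/(\lam\sqrt d)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $f$ be given by Theorem~\ref{thm:speed}. Since $\mE\|X'-X\|^4\le Cd^2$, the exceptional event contributes at most a constant to the first two moments of $\|X'-X\|$.

a) We have $\mE\|X'-X\|\le CQ\rho$. Hence some coordinate satisfies $\mE|X_i'-X_i|\le e:=CQ\rho/\sqrt d$. The potential of $\nu_f$ has Hessian at most $2I$, so its conditional densities on lines are at most $1$, and so is the density of $X_i$. If $t$ is the median of $X_i$, then
\[
\mP(X_i\le t<X_i')\le\mP(t-\sqrt e\le X_i\le t)+\mP(|X_i'-X_i|>\sqrt e)\le2\sqrt e.
\]
The restriction of $\nu_f$ to $\{x_i\le t\}$, normalized, is $2$-warm. Started from it, the move lands in $\{x_i>t\}$ with probability at most $4\sqrt e$. This probability must be at least $1/4$, so $e\ge1/256$. The claim follows from \eqref{def:rho}.

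b) Some coordinate satisfies $\mE(X_i'-X_i)^2\le CQ^2\rho^2/d$, while $\operatorname{Var}X_i\ge1/2$ by the Cram\'er--Rao inequality. Use $x_i$ as a test function in the variational formula for the gap.
\end{proof}

A rescaling gives the result for the classes \eqref{ineq:hybrid}.

\begin{corollary}\label{cor:rgo}
Suppose an RGO with stepsize $\eta$ is exact for every convex $f$ satisfying \eqref{ineq:hybrid} and makes at most $Q\ge1$ queries in expectation. Then, with $\eta_{\alpha_i}$ as in \eqref{def:etastar},
\[
Q\ge\frac c{\log^{3/2}d}\,\min\Big\{d^{1/4},\ \max_{1\le i\le n}(\eta/\eta_{\alpha_i})^{(\alpha_i+1)/4}\Big\}.
\]
The same bound holds if the oracle is replaced by an exact move for \eqref{eq:rgo} that mixes as in Corollary~\ref{cor:mix}(a).
\end{corollary}

\begin{proof}
Take $y=0$, fix $\alpha=\alpha_i$, and let $\lam=\min\{1,L_\alpha\eta^{(\alpha+1)/2}d^{(\alpha-1)/2}/2\}$. For $f_0\in\cF_2(\lam)$, the function $f(x)=f_0(x/\sqrt\eta)$ satisfies
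\[
\|\nabla f(u)-\nabla f(v)\|\le\frac\lam{\sqrt\eta}\min\Big\{\frac{\|u-v\|}{\sqrt\eta},2\sqrt d\Big\}\le L_\alpha\|u-v\|^\alpha,
\]
and \eqref{eq:rgo} is a rescaling of $\nu_{f_0}$. Since $\lam\sqrt d=\min\{\sqrt d,(\eta/\eta_\alpha)^{(\alpha+1)/2}/2\}$, Corollary~\ref{cor:mix}(a) gives the bound.
\end{proof}

Thus an exact RGO with polylogarithmic cost cannot exceed the stepsize of \cite{FYC} by more than a polylogarithmic factor.

\section{Line-Search Hamiltonian Monte Carlo}\label{sec:upper}

To meet the speed limit, a chain must take steps of length about $d^{1/4}$ and keep its direction for about $d^{1/4}$ steps. With only a Lipschitz gradient, a leapfrog step of this length can have an energy error of constant order. Each rejection reverses the momentum, so the direction is soon lost. We avoid this by drawing the stepsize from a law that cancels the energy error in the Metropolis ratio.

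Let $z=(x,p)$, $H(z)=V(x)+\|p\|^2/2$ and $\mu\propto e^{-H}$. With $g=\nabla V(x)$, the leapfrog step of size $h$ is
\[
x_h=x+hp-\frac{h^2}2g,\qquad g_h=\nabla V(x_h),\qquad p_h=p-\frac h2(g+g_h).
\]
We write $z_h=(x_h,p_h)$ and $z_h^*=(x_h,-p_h)$. The map $z\mapsto z_h^*$ is a volume-preserving involution. For a maximal stepsize $\tau>0$, define
\begin{equation}\label{def:D}
D_z(h):=\frac12\big[V(x_h)-V(x)-h\inner gp\big],\qquad W_z(h):=\Big(1-\frac h\tau\Big)e^{-D_z(h)}.
\end{equation}
Note that $W_z(0)=1$ and $W_z(\tau)=0$. Algorithm~\ref{alg:step} uses $W_z$ as the survival function of the stepsize.

\begin{algorithm}[H]
\caption{Line-Search Leapfrog Step}\label{alg:step}
\begin{algorithmic}
\REQUIRE A state $z=(x,p)$, a number $\tau>0$, and an integer $j_0\ge1$.
\STATE 1. Draw $U\sim{\cal U}[0,1]$ and set $I=[0,\tau]$.
\STATE 2. Repeat $j_0$ times: if $W_z>U$ at the midpoint of $I$, replace $I$ by its right half; otherwise, replace it by its left half.
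\STATE 3. Draw $h$ uniformly from $I$.
\STATE 4. With probability $a(z,h)=\min\{1,\ e^{H(z)-H(z_h)}q_{z_h^*}(h)/q_z(h)\}$, return $z_h$. Otherwise, return $(x,-p)$.
\end{algorithmic}
\end{algorithm}

Here $q_z$ is the density of the stepsize produced by steps 1--3. If $[l_j,r_j]$, $0\le j\le j_0$, are the nested dyadic subintervals of $[0,\tau]$ that contain $h$, then
\begin{equation}\label{eq:q}
q_z(h)=\frac{2^{j_0}}\tau\Big(\min_jW_z(l_j)-\max_jW_z(r_j)\Big)_+.
\end{equation}
This formula holds whether or not $W_z$ is monotone, so one step costs ${\cal O}(j_0)$ queries. Step 4 is the Metropolis rule for the density $\mu(z)q_z(h)$ and the involution $(z,h)\mapsto(z_h^*,h)$, followed by a momentum flip. Hence the kernel $\cK$ of Algorithm~\ref{alg:step} preserves $\mu$ for every $C^1$ potential and all parameter values.

The full method adds occasional refreshment of the momentum and one MALA step.

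\begin{algorithm}[H]
\caption{One Sweep of Line-Search HMC}\label{alg:sweep}
\begin{algorithmic}
\REQUIRE A point $x$, stepsizes $\tau,s>0$, integers $j_0,n\ge1$, and $\gamma\in(0,1)$.
\STATE 1. Draw $p\sim{\cal N}(0,I)$, and draw $k$ uniformly from $\{0,\ldots,n-1\}$.
\STATE 2. Repeat $k$ times: update $(x,p)$ by Algorithm~\ref{alg:step}, and then redraw $p\sim{\cal N}(0,I)$ with probability $\gamma$.
\STATE 3. Redraw $p\sim{\cal N}(0,I)$. With probability $\min\{1,e^{H(z)-H(z_s)}\}$, return $x_s$. Otherwise, return $x$.
\end{algorithmic}
\end{algorithm}

Every step of a sweep preserves $\mu$, so a sweep is an exact move.

For the complexity analysis, assume that $V\in C^3$, that $0\preceq\nabla^2V\preceq LI$, and that $\nu$ satisfies the Poincar\'e inequality $\operatorname{Var}_\nu\varphi\le C_{\rm PI}\mE_\nu\|\nabla\varphi\|^2$. No bound on $\nabla^3V$ is used. We rescale so that $L=1$, and then the Poincar\'e constant is $\kappa=LC_{\rm PI}\ge1$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of $L^1(\mu)$ and $L^2(\mu)$, with the Hilbert--Schmidt norm on tensors.

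\subsection{Rejection Probability}

The cancellation comes from the two symmetries in parts (a) and (b) below. A prime denotes the derivative in the stepsize with the starting state held fixed.

\begin{lemma}\label{lem:sym}
Let $z^*=z_h^*$. The following identities hold:
\begin{itemize}
\item[a)] $H(z)+D_z(h)+\frac{h^2}8\|g\|^2=H(z^*)+D_{z^*}(h)+\frac{h^2}8\|g_h\|^2$;
\item[b)] $D_z'(h)+\frac h4\|g\|^2=D_{z^*}'(h)+\frac h4\|g_h\|^2$;
\item[c)] $H(z_h)-H(z)=2D_z(h)-hD_z'(h)+\frac{h^2}8\|g_h-g\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v=p-hg/2=p_h+hg_h/2$. Differentiating \eqref{def:D} gives
\begin{equation}\label{eq:Dprime}
2D_z'(h)=\inner{g_h}{p-hg}-\inner gp.
\end{equation}
Substituting $p=v+hg/2$, the left-hand sides of (a) and (b) become
\[
\frac12\big[V(x)+V(x_h)+\|v\|^2\big]\qquad\text{and}\qquad\frac12\inner{g_h-g}v-\frac h4\inner g{g_h}.
\]
Replacing $z$ by $z^*$ exchanges $(x,g)$ with $(x_h,g_h)$ and negates $v$. Both expressions are unchanged, which proves (a) and (b). By the same substitution, both sides of (c) equal $V(x_h)-V(x)-\frac h2\inner v{g+g_h}+\frac{h^2}8(\|g_h\|^2-\|g\|^2)$.
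\end{proof}

The next result shows that, while the energy error is of order $\delta$, the rejection probability is only of order $\tau\delta$.

\begin{proposition}\label{prop:reject}
Let $\ell\ge1$, $\beta=e^{-\ell}$ and $R=C_2\ell\sqrt d$, where $C_2$ is a large constant. Suppose that $\delta:=R\tau^2$ is below a small constant. Then there is a set $\cG$ with $\mu(\cG^c)\le\beta$ such that the following statements hold for $z\in\cG$ and $h\in[0,\tau]$:
\begin{itemize}
\item[a)] $\|g_h-g\|$, $\big|\|g_h\|^2-\|g\|^2\big|$ and $|D_z'(h)|$ are all at most $CR\tau$;
\item[b)] $|H(z_h)-H(z)|\le C\delta$, and consequently $\int_\cG\varphi(z_h)\,\mu(\rd z)\le2\int\varphi\,\rd\mu$ for every $\varphi\ge0$;
\item[c)] if $2^{j_0}\ge R/\tau$, then $|\tau q_z(h)-1|\le C\delta$; if moreover $z_h^*\in\cG$, then $1-a(z,h)\le C\tau\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
Define
\begin{equation}\label{def:Theta}
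\Theta(z):=\|p\|+\|g\|+|\inner{\nabla^2V(x)g}p|+\big|\inner{\nabla^2V(x)p}p-\|g\|^2\big|.
\end{equation}
Let $(X_t,P_t)$ be the exact Hamiltonian flow from $z$, and let $G_t=\nabla V(X_t)$. Let $\cG$ be the set on which $\Theta(z)\le R$ and $\int_0^\tau\Theta(X_t,P_t)\rd t\le R\tau$. The flow preserves $\mu$. So Lemma~\ref{lem:conc} and the inequalities of Jensen and Markov give $\mu(\cG^c)\le\beta$.

a) Since $\tau\le1$, Gr\"onwall's inequality gives $\|P_t\|+\|G_t\|\le3R$ for $t\le\tau$. Hence
\[
\|G_t-g\|\le3R\tau,\qquad\|g_h-G_h\|\le\|x_h-X_h\|\le CR\tau^3,
\]
and the first bound follows. Next, $\frac{\rd}{\rd t}\|G_t\|^2$ and $\frac{\rd}{\rd t}\inner{G_t}{P_t}$ are at most $2\Theta(X_t,P_t)$ in absolute value, so
\[
\big|\|G_t\|^2-\|g\|^2\big|+|\inner{G_t}{P_t}-\inner gp|\le4R\tau.
\]
Since $R^2\tau^3=R\tau\delta$, the second bound follows. For the third, use \eqref{eq:Dprime} and $p-hg=P_h+\int_0^h(G_t-g)\rd t$ to obtain
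\[
2D_z'(h)=\inner{G_h}{P_h}-\inner gp+\int_0^h\inner{G_h}{G_t-g}\rd t+{\cal O}(R^2\tau^3).
\]
The integrand equals $\frac12(\|G_t\|^2-\|g\|^2)+{\cal O}(R^2\tau^2)$. Thus the right-hand side is ${\cal O}(R\tau)$.

b) By (a) and $D_z(0)=0$, we have $|D_z(h)|\le C\delta$. Lemma~\ref{lem:sym}(c) then bounds the energy error. The integral inequality follows because $z\mapsto z_h$ is a volume-preserving bijection.

c) By (a),
\[
-\tau W_z'(h)=e^{-D_z(h)}\big[1+(\tau-h)D_z'(h)\big]=1+{\cal O}(\delta).
\]
So $W_z$ is decreasing, and by \eqref{eq:q}, $q_z(h)$ is the average of $-W_z'$ over an interval that contains $h$ and has length at most $\tau^2/R$. From \eqref{eq:Dprime} we have $|D_z''|\le CR^2$, and thus $|\tau W_z''|\le C\tau R^2$. It follows that $\tau q_z(h)=-\tau W_z'(h)+{\cal O}(\tau\delta)$, which proves the first claim.

If $z^*=z_h^*\in\cG$, the same estimates hold for $z^*$. Let $e=\|g_h\|^2-\|g\|^2$. Lemma~\ref{lem:sym}(a) and (b) give
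\[
\frac{e^{-H(z^*)}q_{z^*}(h)}{e^{-H(z)}q_z(h)}=\exp\Big(\frac{h^2e}8\Big)\left(1-\frac{(\tau-h)he/4}{1+(\tau-h)D_z'(h)}\right)\big(1+{\cal O}(\tau\delta)\big).
\]
By (a), $\tau^2|e|\le C\tau\delta$, and the second claim follows.
\end{proof}

\subsection{Complexity from a Warm Start}

We follow the usual approach to $L^2$ hypocoercivity \cite{DMS,CLW}: solve a Poisson equation and use the solution to build a test function that is linear in the momentum. A discrete-time argument of this type is applied to a different kernel in \cite{BPS}. The next lemma describes how $\cK$ acts on the test function. Let $\Pi$ denote averaging over $p\sim{\cal N}(0,I)$.

\begin{lemma}\label{lem:virial}
Assume the setting of Proposition~\ref{prop:reject}, with $2^{j_0}\ge R/\tau$. Let $\varphi\in C^2(\R^d)$ have mean zero under $\nu$, with $\varphi$ and $\nabla\varphi$ in $L^2(\nu)$. Then there are functions $A,B,r_1,r_2$ of $z$ such that
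\begin{equation}\label{eq:virial}
\cK B-B=\frac\tau2A+r_1+r_2
\end{equation}
and the following statements hold:
\begin{itemize}
\item[a)] $\Pi B=0$, $\|B\|_2\le\sqrt\kappa\|\varphi\|_2$, $\Pi A=\varphi$, and $\|A-\varphi\|_2\le\sqrt2\|\varphi\|_2$;
\item[b)] $\|r_1\|_2\le C\tau\big[\tau\|\nabla\varphi\|_2+(\tau+\delta\sqrt\kappa)\|\varphi\|_2\big]$ and $\|r_2\|_1\le C\sqrt{\beta\kappa}\,\|\varphi\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cL=\Delta-\inner{\nabla V}\nabla$, and let $\chi$ be the solution of $\cL\chi=\varphi$ given by Lemma~\ref{lem:poisson}. Define
\[
B(z)=\inner p{\nabla\chi(x)},\qquad A(z)=\inner{\nabla^2\chi(x)p}p-\inner g{\nabla\chi(x)}.
\]
Part (a) follows from Lemma~\ref{lem:poisson} and the moments of the Gaussian law.

For (b), let $\dot x_t=p-tg=p_t+e_t$, where $e_t=t(g_t-g)/2$. On $\cG$ we have $\|e_t\|\le1$. So, by Proposition~\ref{prop:reject}(b), every matrix field $M$ satisfies
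\begin{equation}\label{ineq:transfer}
\|1_\cG\,M(x_t)\dot x_t\|_2\le C\|M\|_2,\qquad0\le t\le\tau.
\end{equation}
Put $y(t)=\chi(x_t)$ and $m(t)=\inner{g_t-g}{\nabla\chi(x_t)}$. Then $y'(0)=B(z)$, $y''(0)=A(z)$, and $B(z_h)=y'(h)-hm(h)/2$. Thus
\begin{equation}\label{eq:taylor}
B(z_h)-B(z)-hA(z)=\int_0^h\Big[(h-t)y'''(t)-\frac h2m'(t)\Big]\rd t.
\end{equation}
We have $y'''=\nabla^3\chi[\dot x_t,\dot x_t,\dot x_t]-3\inner g{\nabla^2\chi\,\dot x_t}$ and $\nabla^2\chi\,\nabla V=\nabla\Delta\chi-\cL\nabla\chi$. With all derivatives evaluated at $x_t$, this gives
\begin{align*}
y'''(t)&=\Big\{\nabla^3\chi[\dot x_t,\dot x_t,\dot x_t]-3\inner{\nabla\Delta\chi}{\dot x_t}\Big\}+3\inner{\cL\nabla\chi}{\dot x_t}+3\inner{g_t-g}{\nabla^2\chi\,\dot x_t},\\
m'(t)&=\inner{\nabla^2V\nabla\chi}{\dot x_t}+\inner{g_t-g}{\nabla^2\chi\,\dot x_t}.
\end{align*}
In terms of the Hermite tensors ${\rm He}_j$, the expression in braces is
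\[
\inner{\nabla^3\chi}{{\rm He}_3(p_t+e_t)}=\sum_{j=0}^3\binom3j\inner{\nabla^3\chi}{{\rm He}_j(p_t)\otimes e_t^{\otimes(3-j)}}.
\]
Contracting $j$ indices of a symmetric tensor with ${\rm He}_j(p)$, for Gaussian $p$, multiplies its mean square Hilbert--Schmidt norm by $j!$. Since $\|e_t\|\le1$, Proposition~\ref{prop:reject}(b) bounds the $L^2$ norm on $\cG$ of the expression in braces by $C\|\nabla^3\chi\|_2$. For the other terms we use \eqref{ineq:transfer} and $\|g_t-g\|\le CR\tau$. By Lemma~\ref{lem:poisson} and \eqref{eq:taylor},
\begin{equation}\label{ineq:taylor}
\big\|1_\cG\big[B(z_h)-B(z)-hA(z)\big]\big\|_2\le C\tau^2\big[\|\nabla\varphi\|_2+(1+R\tau)\|\varphi\|_2\big].
\end{equation}

Writing $q=q_z(h)$ and $a=a(z,h)$, and using that $B$ is odd in $p$, we have
\[
\Big(\cK B-B-\frac\tau2A\Big)(z)=\int_0^\tau\Big\{qa\big[B(z_h)-B(z)\big]-2q(1-a)B(z)-\frac h\tau A(z)\Big\}\rd h.
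\]
Call $(z,h)$ regular if both $z$ and $z_h^*$ lie in $\cG$. Let $r_1$ be the part of the integral over regular pairs, and let $r_2$ be the rest. On regular pairs, the integrand is
\[
qa\big[B(z_h)-B(z)-hA(z)\big]+(qa-1/\tau)hA(z)-2q(1-a)B(z),
\]
where $\tau qa=1+{\cal O}(\delta)$ and $q(1-a)={\cal O}(\delta)$ by Proposition~\ref{prop:reject}(c). The bound on $r_1$ follows from \eqref{ineq:taylor} and (a).

By Proposition~\ref{prop:reject}, the irregular pairs have probability ${\cal O}(\beta)$ under both $\mu(\rd z)\rd h/\tau$ and $\mu(\rd z)q_z(h)\rd h$. In stationarity, the input and the output of Algorithm~\ref{alg:step} both have law $\mu$. The Cauchy--Schwarz inequality therefore gives $\|r_2\|_1\le C\sqrt\beta(\|B\|_2+\|A\|_2)$, which completes the proof.
\end{proof}

We can now state the complexity of the method. Given $M\ge1$ and $\varepsilon\in(0,1)$, let $\ell=C_3\log(2d\kappa M/\varepsilon)$, and let $R$ and $\beta$ be as in Proposition~\ref{prop:reject}. Choose
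\begin{equation}\label{def:param}
s=\sqrt{\frac{c_1}R},\qquad\tau=\frac{c_1s}{\kappa^{1/4}},\qquad j_0=\Big\lceil\log_2\frac R\tau\Big\rceil,\qquad n=\Big\lceil\frac{\sqrt\kappa}{c_1^2\tau}\Big\rceil,\qquad\gamma=\frac1{c_1n},
\end{equation}
where $c_1$ is a sufficiently small constant and $C_3$ is a sufficiently large one.

\begin{theorem}\label{thm:upper}
Assume that $V\in C^3$ is convex and $L$-smooth and that $\nu$ has Poincar\'e constant $C_{\rm PI}$. Let $\kappa=LC_{\rm PI}$. From any $M$-warm start, $\lceil\log_2(2M/\varepsilon)\rceil$ sweeps of Algorithm~\ref{alg:sweep} with the parameters \eqref{def:param} give a law whose Chi-squared divergence from $\nu$ is at most $\varepsilon$. On every run, the number of queries is
\[
{\cal O}\Big(\kappa^{3/4}d^{1/4}\log^{5/2}(2d\kappa M/\varepsilon)\Big).
\]
\end{theorem}

\begin{proof}
As an operator on functions, one sweep is
\[
{\cal P}=\Pi\,\frac1n\sum_{k=0}^{n-1}{\cal T}^k{\cal S},\qquad{\cal T}=\cK\big((1-\gamma)I+\gamma\Pi\big),
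\]
where ${\cal S}$ is the MALA step. Let $u$ and $\phi$ be functions of $x$ that have mean zero and are bounded by $M$. We claim that
\begin{equation}\label{ineq:contract}
\inner u{{\cal P}\phi}_\mu\le\frac12\|u\|_2\|\phi\|_2+CM^2\sqrt{\beta\kappa}/\tau.
\end{equation}

First we replace ${\cal S}\phi$ by a smooth function. Let $\tilde\phi(x)=\mE_p\phi(x-s^2g/2+sp)$, and let $\varphi=\tilde\phi-\mE_\nu\tilde\phi$. Then $\varphi\in C^2$. Gaussian integration by parts and $\|I-s^2\nabla^2V/2\|\le1$ give $s^2\|\nabla\varphi(x)\|^2\le\mE_p\phi(x_s)^2$. Applying Proposition~\ref{prop:reject}(b) with $s$ in place of $\tau$, we get
\[
\max\{\|\varphi\|_2,\ s\|\nabla\varphi\|_2\}\le\Lambda:=2\|\phi\|_2+M\sqrt\beta.
\]
On the corresponding set $\cG$, MALA rejects with probability at most $CRs^2=Cc_1$. Since ${\cal S}\phi$ has mean zero,
\begin{equation}\label{ineq:mala}
\|{\cal S}\phi-\varphi\|_2\le\|{\cal S}\phi-\tilde\phi\|_2\le Cc_1\|\phi\|_2+2M\sqrt\beta.
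\end{equation}

Next let $u_k=({\cal T}^*)^ku$, so that $|u_k|\le M$. The operator $\cK^*$ is a contraction on $L^2(\mu)$, and refreshment multiplies the component orthogonal to the range of $\Pi$ by $1-\gamma$. Hence $\|u_{k+1}\|_2^2\le\|u_k\|_2^2-\gamma\|(I-\Pi)u_{k+1}\|_2^2$. Since $(I-\Pi)u_0=0$,
\begin{equation}\label{ineq:dissip}
\frac1n\sum_{k=0}^{n-1}\|(I-\Pi)u_k\|_2\le\frac{\|u\|_2}{\sqrt{\gamma n}}.
\end{equation}
Apply Lemma~\ref{lem:virial} to $\varphi$. As $\Pi B=0$, we have ${\cal T}B=(1-\gamma)\cK B$, and therefore
\[
\inner{u_k}{\cK B-B}_\mu=\inner{u_{k+1}-u_k}B_\mu+\gamma\inner{u_k}{\cK B}_\mu.
\]
The sum of these quantities over $k<n$ is at most $(2+\gamma n)\|u\|_2\|B\|_2$. Now pair \eqref{eq:virial} with $u_k$, average over $k$, and use \eqref{ineq:dissip} for the term $A-\varphi$. This yields
\[
\frac1n\sum_{k=0}^{n-1}\inner{u_k}\varphi_\mu\le\|u\|_2\Lambda\left[\frac{2(2+\gamma n)\sqrt\kappa}{n\tau}+\sqrt{\frac2{\gamma n}}+C\Big(\frac\tau s+R\tau^2\sqrt\kappa\Big)\right]+\frac{CM\Lambda\sqrt{\beta\kappa}}\tau.
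\]
By \eqref{def:param}, the bracket is at most $C\sqrt{c_1}$. Together with \eqref{ineq:mala}, this proves \eqref{ineq:contract} when $c_1$ is small.

Finally, let $1+u$ be the density of the current law with respect to $\nu$. After one sweep the density is $1+{\cal P}^*u$, which is again at most $M$. Taking $\phi={\cal P}^*u$ in \eqref{ineq:contract} and using $\|{\cal P}^*u\|_2\le\|u\|_2$, we obtain
\[
\|{\cal P}^*u\|_2^2\le\frac12\|u\|_2^2+CM^2\sqrt{\beta\kappa}/\tau.
\]
After $k$ sweeps, the Chi-squared divergence is thus at most $2^{-k}M+CM^2\sqrt{\beta\kappa}/\tau$. The second term is at most $\varepsilon/2$ when $C_3$ is large. There are ${\cal O}(\ell)$ sweeps, and each makes ${\cal O}(nj_0)={\cal O}(\kappa^{3/4}d^{1/4}\ell^{3/2})$ queries.
\end{proof}

The two halves of the paper combine into the following statement.

\begin{theorem}\label{thm:main}
Consider the targets \eqref{eq:target} with $V\in C^3$ and $I\preceq\nabla^2V\preceq2I$. Among the moves that are exact on this class and take every $2$-warm distribution to within total variation distance $1/4$ of the target, the smallest worst-case expected number of queries is $\tilde\Theta(d^{1/4})$.
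\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:mix}(a) with $m=3$ and $\lam=1$. The upper bound is Theorem~\ref{thm:upper} with $\kappa=M=2$ and $\varepsilon=1/4$.
\end{proof}

\textbf{Discussion on other adaptive methods.}
The conserved quantity in Lemma~\ref{lem:sym}(a) is the discrete energy of variational integrators that treat the time step as an unknown \cite{Lee83,KMO}. Random state-dependent stepsizes with a Metropolis correction are used in autoMALA \cite{autoMALA} and in the framework of \cite{GIST}, of which Algorithm~\ref{alg:step} is an instance. The new ingredient is the law \eqref{def:D}, which gains the factor $\tau$ in the rejection probability. Like the line search in universal gradient methods \cite{Nesterov}, it is driven by a linearization error.

\medskip
\textbf{Discussion on higher-order methods.}
Theorem~\ref{thm:speed} holds for every fixed $m$. So bounds on higher derivatives in operator norm do not allow a Metropolized higher-order integrator to beat $d^{1/4}$. Smaller exponents need more structure, such as a product form.

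\section{Conclusions}

We have shown that the price of exact invariance is $d^{1/4}$ queries, up to logarithmic factors, on well-conditioned targets where approximate sampling needs only $d^{o(1)}$. The lower bound applies to every exact move and also limits the stepsize of exact proximal sampling oracles. The upper bound is attained by HMC with a line search.

Three questions are left open. First, we do not know whether the factor $\kappa^{3/4}$ can be reduced to $\sqrt\kappa$, as it can for approximate samplers \cite{BPS}. Second, for H\"older exponents $\alpha<1$, we have not given a move that matches Corollary~\ref{cor:rgo} at stepsizes far above $\eta_\alpha$. Third, it is not clear whether an independent exact sample can be drawn with $\tilde{\cal O}(d^{1/4})$ queries.

\begin{thebibliography}{99}\small
\bibitem{AT} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
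\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Beskos} A.~Beskos, N.~Pillai, G.~Roberts, J.~M. Sanz-Serna, and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 2013.
\bibitem{autoMALA} M.~Biron-Lattes, N.~Surjanovic, S.~Syed, T.~Campbell, and A.~Bouchard-C\^ot\'e. autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. \emph{AISTATS}, 2024.
\bibitem{GIST} N.~Bou-Rabee, B.~Carpenter, and M.~Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. Preprint, 2024.
\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 2023.
\bibitem{BPS} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
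\bibitem{Cloud} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem{ChenGatmiry} Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? Preprint, 2023.
\bibitem{ChewiLB} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 2024.
\bibitem{ChewiMALA} S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le Gouic, and P.~Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. \emph{COLT}, 2021.
\bibitem{CG89} M.~Creutz and A.~Gocksch. Higher-order hybrid Monte Carlo algorithms. \emph{Phys. Rev. Lett.}, 1989.
\bibitem{DMS} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 2015.
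\bibitem{FYC} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{KMO} C.~Kane, J.~E. Marsden, and M.~Ortiz. Symplectic-energy-momentum preserving variational integrators. \emph{J. Math. Phys.}, 1999.
\bibitem{Lee83} T.~D. Lee. Can time be a discrete dynamical variable? \emph{Phys. Lett. B}, 1983.
\bibitem{LSTlower} Y.~T. Lee, R.~Shen, and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{NeurIPS}, 2021.
\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LC} J.~Liang and Y.~Chen. Proximal oracles for optimization and sampling. arXiv:2404.02239, 2024.
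\bibitem{Nesterov} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{RGG} G.~Roberts, A.~Gelman, and W.~Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 1997.
\bibitem{RR} G.~Roberts and J.~Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. \emph{J. R. Stat. Soc. B}, 1998.
\bibitem{Serial} The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.
\bibitem{Vence} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
\bibitem{Vybiral} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 2020.
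\bibitem{Wu} K.~Wu, S.~Schmidler, and Y.~Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{ZAC} M.~S. Zhang, J.~M. Altschuler, and S.~Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741, 2026.
\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\appendix

\section{Technical results}

The first lemma is an adaptive form of the Cameron--Martin formula.

\begin{lemma}\label{lem:girsanov}
Let $\xi$ be an isonormal process on a separable Hilbert space $\cH$, and let $c\in\R^n$. A deterministic strategy chooses $v_1,\ldots,v_n\in\cH$, each as a measurable function of the earlier answers. Under $P_c$, the $i$-th answer is $\xi(v_i)+c_i$. Let $E$ be a measurable set of transcripts. Suppose that for each transcript in $E$ there is an $\mathsf h\in\cH$ with $\|\mathsf h\|^2\le K$ and $\inner{\mathsf h}{v_i}=c_i$ for all $i$. Then $P_0(E)^2\le e^KP_c(E)$.
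\end{lemma}

\begin{proof}
By Gram--Schmidt, write $v_i=\sum_{j<i}\beta_{ij}v_j+s_ie_i$, where $s_i\ge0$ and $e_i$ is a unit vector orthogonal to the earlier $v_j$. Take $e_i=0$ if $s_i=0$. Given the earlier answers $y_j$, the $i$-th answer under $P_c$ is Gaussian with variance $s_i^2$ and mean $\sum_j\beta_{ij}y_j+c_i'$, where $c_i'=c_i-\sum_j\beta_{ij}c_j$. Put $u_i=c_i'/s_i$ and $\zeta_i=(y_i-\sum_j\beta_{ij}y_j)/s_i$ if $s_i>0$, and put $u_i=\zeta_i=0$ otherwise. Each $u_i$ is determined by the earlier answers.

On $E$, we have $c_i'=s_i\inner{\mathsf h}{e_i}$. Thus $c_i'=0$ whenever $s_i=0$, and $\sum_iu_i^2\le K$ by Bessel's inequality. So on $E$ the two laws are equivalent, with
\[
\frac{\rd P_c}{\rd P_0}=Y:=\exp\Big(\sum_iu_i\zeta_i-\frac12\sum_iu_i^2\Big).
\]
Under $P_0$, the variable $\exp(-\sum_iu_i\zeta_i-\frac12\sum_iu_i^2)$ has mean one, so $\mE_0[1_E/Y]\le e^K$. The Cauchy--Schwarz inequality gives $P_0(E)^2\le\mE_0[1_EY]\,\mE_0[1_E/Y]\le e^KP_c(E)$.
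\end{proof}

The next two lemmas use the assumptions of Section~\ref{sec:upper}.

\begin{lemma}\label{lem:conc}
The function $\Theta$ in \eqref{def:Theta} satisfies $\mE_\mu\exp(\Theta/(C\sqrt d))\le2$.
\end{lemma}

\begin{proof}
For $|t|\le1/4$, the map $x\mapsto x+t\nabla V(x)$ is a diffeomorphism. Changing variables gives
\[
1=\mE_\nu\big[\det(I+t\nabla^2V)e^{V(x)-V(x+tg)}\big]\ge\mE_\nu\exp\Big(t\big(\tr\nabla^2V-\|g\|^2\big)-t^2d-\frac{t^2}2\|g\|^2\Big).
\]
Taking $t=-1/4$ yields $\mE_\nu e^{\|g\|^2/8}\le e^d$. Hence, for $r\ge1$, we have $\|g\|^2\le16dr$ with probability at least $1-e^{-r}$. Taking $t=\pm1/(4\sqrt d)$ then yields $|\tr\nabla^2V-\|g\|^2|\le Cr\sqrt d$ with probability at least $1-3e^{-r}$.

Given $x$, the variable $\inner{\nabla^2Vg}p$ is centered Gaussian with variance at most $\|g\|^2$. By the standard tail bound for Gaussian quadratic forms, both $\|p\|$ and $|\inner{\nabla^2Vp}p-\tr\nabla^2V|$ are at most $Cr\sqrt d$ with probability at least $1-e^{-r}$. Altogether, $\mu(\Theta>Cr\sqrt d)\le Ce^{-r}$ for all $r\ge1$, which implies the claim.
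\end{proof}

\begin{lemma}\label{lem:poisson}
For $\varphi$ as in Lemma~\ref{lem:virial}, there is a $\chi\in C^3$ with $\cL\chi=\varphi$ and
\begin{gather*}
\|\nabla\chi\|_2\le\sqrt\kappa\|\varphi\|_2,\qquad\|\nabla^2\chi\|_2^2+\|\nabla^2V\nabla\chi\|_2^2\le\|\varphi\|_2^2,\\
\|\nabla^3\chi\|_2\le\|\cL\nabla\chi\|_2\le\|\nabla\varphi\|_2+\|\varphi\|_2.
\end{gather*}
\end{lemma}

\begin{proof}
The operator $\cL$ is essentially self-adjoint on $C_c^\infty$, so its domain consists of all $w\in L^2(\nu)$ with $\cL w\in L^2(\nu)$. On this domain the integrated Bochner formula
\[
\|\cL w\|_2^2=\|\nabla^2w\|_2^2+\mE_\nu\inner{\nabla^2V\nabla w}{\nabla w}
\]
holds; see \cite[Chapter~3]{BGL}. The Poincar\'e inequality gives a solution $\chi$ and the first bound, and $\chi\in C^3$ by elliptic regularity. Bochner's formula and $(\nabla^2V)^2\preceq\nabla^2V$ give the second bound. Finally, $\cL\nabla\chi=\nabla\varphi+\nabla^2V\nabla\chi$ lies in $L^2(\nu)$. Applying Bochner's formula to each $\partial_l\chi$ gives the remaining bounds.
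\end{proof}

\section{Missing proof in Section~\ref{sec:lower}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
a) Let $u=\nabla\psi$ and $A=\nabla^2\psi=(I-uu^\top)/\psi$. Then $\psi^{-3}I\preceq A\preceq\psi^{-1}I\preceq I$. For $a,v\in\R^d$,
\[
\nabla^3\psi[a,v,v]=-\frac1\psi\Big(\inner ua\inner{Av}v+2\inner uv\inner{Aa}v\Big).
\]
Since $|\inner uv|\le\psi^{3/2}\inner{Av}v^{1/2}$ and $|\inner{Aa}v|\le\psi^{-1/2}\|a\|\inner{Av}v^{1/2}$, the right-hand side is at most $3\|a\|\inner{Av}v$ in absolute value. By the chain rule,
\[
\big|\nabla^2(F\circ\nabla\psi)[v,v]\big|=\big|\nabla^2F[Av,Av]+\nabla^3\psi[\nabla F,v,v]\big|\le3|F|_*\inner{Av}v.
\]
If $|F|_*\le1/3$, it follows that $0\preceq\nabla^2f_F\preceq\lam I$. Also $\|\nabla f_F\|\le\lam\sqrt d\,(1+|F|_*)/2\le\lam\sqrt d$.

On any line, $\psi$ has the form $\sqrt{r^2+t^2}$ with $r\ge1$. The operator norm of a symmetric tensor is attained on the diagonal, so $\|\nabla^j\psi\|\le C$ for $1\le j\le m+1$. The chain rule then gives $\|\nabla^j(F\circ\nabla\psi)\|\le Cd^{j/2-1}|F|_*$ for $3\le j\le m$. Hence $\|\nabla^jf_F\|\le C\lam(d^{-1/2}+|F|_*)$, which is at most $\lam$ for small $\epsilon_0$ and large $d$.

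b) For $0\le j\le m$, consider the Gaussian process $Y(u,v)=t_k^{j/2}\partial_v^jF_k(u)$, indexed by $\|u\|\le1$ and $\|v\|=1$. The spectral measure of $F_k$ is ${\cal N}(0,I/(2t_k))$. Therefore $\mE Y(u,v)^2\le C$ and
\[
\mE\big(Y(u,v)-Y(u',v')\big)^2\le C\big(\|u-u'\|^2/t_k+\|v-v'\|^2\big).
\]
Dudley's entropy bound gives $\mE\sup|Y|\le C\sqrt{d(k+1)}$. By the Borell--TIS inequality \cite{AT},
\[
\sup_{\|u\|\le1}\|\nabla^jF_k(u)\|\le Ct_k^{-j/2}\sqrt{d(k+1)}
\]
with probability at least $1-e^{-4d(k+1)}$. For $2\le j\le m$, we have $(dt_k)^{1-j/2}\min\{1,dt_k\}^{m/2}\le1$. So when these bounds hold for all $j$,
\[
\|\sigma_kF_k\|_\infty+|\sigma_kF_k|_*\le Cc_0(k+1)^{-3/2}.
\]
By the Borel--Cantelli lemma, $\sum_k\sigma_kF_k$ converges in $C^m$ almost surely. A union bound over $j$ and $k$ gives $|F|_*\le Cc_0$ with probability at least $1-e^{-3d}$. Choosing $c_0$ small completes the proof.
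\end{proof}

\end{document}
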